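\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\mc}{\mathcal}
\newcommand{\real}{\mathbb{R}}
\newcommand{\torus}{\mathbb{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\Pei}{P_{\mathrm{e},i}}
\newcommand{\wsync}{\omega_{\mathrm{sync}}}
\DeclareMathOperator{\diag}{diag}
\newcommand{\oprocend}{\unskip\hfill$\square$}

\title{Droop Control \& Economic Optimality in\\
Acyclic Microgrids: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Frequency droop control is designed to synchronize the inverters of a
microgrid, yet it also dispatches them economically. For acyclic, lossless
networks with constant voltage magnitudes and constant-power loads,
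D\"orfler, Simpson-Porco, and Bullo proved that the strictly feasible
minimizers of the AC economic dispatch with quadratic cost are exactly the
locally exponentially stable droop steady states that lie strictly within
the operating limits. We give a short, self-contained proof of this theorem.
One affine change of the power injections turns the cost into a constant plus
$\frac12\|z\|^2$, and it turns the nonlinear differential-algebraic closed
loop into $M(z)\dot z=-z$ with $M(z)$ positive definite. Optimality, its
converse, uniqueness, and exponential stability are all read off from these
two formulas. The proof needs no Lagrange multipliers, auxiliary DC dispatch,
linearization, or Kron reduction.
\end{abstract}

\section{Introduction}

In an islanded microgrid, droop controllers balance supply and demand from
local measurements, while an economic dispatch decides how much each source
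should produce. The main result of D\"orfler, Simpson-Porco, and Bullo
\cite[Theorem~5.2]{DSB} is that, in acyclic networks and away from the
operating limits, both mechanisms select the same operating points once the
droop coefficients are inversely proportional to the cost coefficients. This
article is concerned with the proof of that result.

\textit{The Original Proof:}
The argument in \cite{DSB} rests on four intermediate results. The AC
dispatch is shown to be equivalent to a convex DC dispatch (Theorem~5.1
there). A Karush--Kuhn--Tucker analysis then characterizes the minimizers by
a sign condition (Lemma~5.3). A reachability result constructs droop
coefficients for prescribed injections (Theorem~3.4). Finally, stability
(Theorem~3.2) is imported from \cite[Theorem~2]{SDB}. Its proof linearizes
the differential-algebraic equations (DAE), eliminates the loads by a Schur
complement, and invokes the properties of Kron reduction \cite{Kron}.

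\textit{Energy Functions and Reduced Models:}
Later work covers meshed networks and secondary control by Lyapunov methods
\cite{ZMD,DG,MDSS}, and exponential convergence under distributed averaging
control is shown in \cite{WDM}. In this approach, optimality of the
equilibrium is one argument, and stability is a second one based on an energy
function. An explicit ordinary differential equation for networks with
constant-power loads is derived in \cite{MDSS} by inverting the load block of
the power flow Jacobian.

\textit{Droop Control as an Optimization Algorithm:}
The idea that frequency dynamics carry out an optimization algorithm appears
in \cite{ZTLL} for linearized power flows and is remarked upon in \cite{DSB};
see \cite{SDS} for the difficulty of carrying it over to nonlinear flows.
Closest to the present article, Iraniparast and Gro\ss{} \cite{IG1,IG2}
identify power-limiting droop control, written in edge coordinates, with the
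primal-dual dynamics of a dispatch problem. They allow for cycles and active
generation limits, but work with linearized power flows and Kron-reduced
loads.

\textit{Contributions and Contents:}
Section~\ref{sec:model} recalls the model of \cite{DSB}. In
Section~\ref{sec:main}, we prove the theorem from a single lemma, which puts
the dispatch cost and the nonlinear DAE into normal form simultaneously. In
this form the cost itself is a strict quadratic Lyapunov function, and
neither the load equations nor the rotational symmetry remain. The lemma
replaces all four intermediate results above, and no energy function or
invariance principle takes their place. Beyond calculus and linear algebra,
we use only existence and uniqueness for smooth ordinary differential
equations. Section~\ref{sec:conclusions} concludes.

To our knowledge this proof is new, although its ingredients are not. Solving
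the power flow on a tree by an arcsine is taken from \cite{DCB,SDB,DSB}, and
equality of marginal costs is classical \cite{WW}. The cost serves as a
Lyapunov function for the dispatch algorithms of \cite{CC}. Along droop
trajectories the excess cost is a weighted sum of squared frequencies, a kind
of function used for Kuramoto oscillators in \cite{CS}. The normal form is a
Hessian Riemannian gradient flow in the sense of \cite{ABB}.

\subsection*{Preliminaries and Notation}

\emph{Vectors and matrices:}
We write $\one\in\real^n$ for the all-ones vector, $\one^\perp$ for its
orthogonal complement, and $\|\cdot\|$ for the Euclidean norm. The functions
$\sin$ and $\arcsin$ act on vectors entry by entry.

\emph{Angles on a tree:}
Throughout, $G$ is a tree with nodes $\mc V=\{1,\dots,n\}$, $n\ge2$, edges
$\mc E$, and oriented incidence matrix $B\in\real^{n\times(n-1)}$. For a point
$\theta$ of the torus $\torus^n$, the class $[\theta]$ consists of all rigid
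rotations of $\theta$, and $|\theta_i-\theta_j|$ is the geodesic distance. For
$\gamma\in[0,\pi/2]$, put
\begin{equation*}
\Delta_G(\gamma)=\{\theta\in\torus^n:\ |\theta_i-\theta_j|<\gamma
\text{ for all }\{i,j\}\in\mc E\}.
\end{equation*}
On this set, $B^T\theta$ denotes the vector of signed angle differences,
taken in ${]-\pi/2,\pi/2[}$. We use two facts:
\begin{itemize}
\item[(T1)] $B$ maps $\real^{n-1}$ bijectively onto $\one^\perp$;
\item[(T2)] $[\theta]\mapsto B^T\theta$ maps the classes in $\Delta_G(\pi/2)$
bijectively onto ${]-\pi/2,\pi/2[}^{\,n-1}$.
\end{itemize}
For (T1), connectivity gives $\ker B^T=\mathrm{span}(\one)$, so the $n-1$
columns of $B$ span $\one^\perp$. For (T2), fix the angle at one node and
propagate the differences along the unique paths to the other nodes.

\section{Microgrids, Droop Control, and Dispatch}
\label{sec:model}

\subsection{Network Model}

As in \cite{DSB}, the network is a tree, the lines are lossless, and the
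voltage magnitudes are constant. (Lines with a uniform
resistance-to-reactance ratio are reduced to this model in \cite{DSB}.) The
active power injections are
\begin{equation}\label{eq:flow}
\Pe(\theta)=B\mc A\sin(B^T\theta)\in\one^\perp,
\end{equation}
where $\mc A=\diag(\{a_e\}_{e\in\mc E})$ with all $a_e>0$. The nodes are
divided into loads $\mc V_L$ and $n_I\ge1$ inverters $\mc V_I$. The vector
$P^*\in\real^n$ collects the constant load injections and the nominal
inverter setpoints, and $\overline P_i$ is the rating of inverter $i$.
Quantities indexed by $\mc V_I$ are extended by zero to $\mc V_L$.

\subsection{Primary Droop Control}

Given droop coefficients $D_i>0$, $i\in\mc V_I$, let
$D=\diag(\{D_i\}_{i\in\mc V})$ and define
\begin{equation*}
\wsync=\frac{\one^TP^*}{\one^TD\one}\,,\quad
\bar u=-\wsync D\one\,,\quad
\widetilde P=P^*+\bar u\,.
\end{equation*}
Note that $\widetilde P\in\one^\perp$. In a frame rotating with frequency
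$\wsync$, the closed loop $D\dot\theta=P^*-\Pe(\theta)$ becomes the
\emph{shifted control system}
\begin{subequations}\label{eq:droop}
\begin{align}
0&=\widetilde P_i-\Pei(\theta)\,,& i&\in\mc V_L\,,\label{eq:load}\\
D_i\dot\theta_i&=\widetilde P_i-\Pei(\theta)\,,& i&\in\mc V_I\,.\label{eq:inv}
\end{align}
\end{subequations}
Solutions are continuously differentiable curves. We call $\theta$
\emph{admissible} if it lies in $\Delta_G(\pi/2)$ and satisfies
\eqref{eq:load}. An equilibrium manifold
$[\bar\theta]\subset\Delta_G(\pi/2)$ is \emph{locally exponentially stable}
if there are $C,\lambda>0$ such that every admissible $\theta(0)$ near
$[\bar\theta]$ gives rise to a unique solution, defined for all $t\ge0$, with
\begin{equation}\label{eq:les}
\|B^T\theta(t)-B^T\bar\theta\|\le
Ce^{-\lambda t}\|B^T\theta(0)-B^T\bar\theta\|.
\end{equation}

\subsection{Tertiary Economic Dispatch}

Given cost coefficients $\alpha_i>0$, $i\in\mc V_I$, and angle limits
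$\gamma_{ij}\in{[0,\pi/2[}$, the \emph{AC economic dispatch} is
\begin{subequations}\label{eq:ed}
\begin{align}
\underset{\theta\in\torus^n,\;u\in\real^{n_I}}{\text{minimize}}\quad
&f(u)=\sum\nolimits_{i\in\mc V_I}\tfrac12\alpha_iu_i^2\\
\text{subject to}\quad
&P^*+u=\Pe(\theta)\,,\label{eq:ed-flow}\\
&|\theta_i-\theta_j|\le\gamma_{ij}\,,\quad\{i,j\}\in\mc E\,,
\label{eq:ed-angle}\\
&0\le\Pei(\theta)\le\overline P_i\,,\quad i\in\mc V_I\,.\label{eq:ed-gen}
\end{align}
\end{subequations}
The load rows of \eqref{eq:ed-flow} coincide with \eqref{eq:load}. A feasible
pair $(\theta,u)$ is \emph{strictly feasible} if all inequalities in
\eqref{eq:ed-angle}--\eqref{eq:ed-gen} are strict.

\section{Economic Optimality of Droop Control}
\label{sec:main}

\subsection{Equivalence of Droop Control and Dispatch}

The following is \cite[Theorem~5.2]{DSB} with its quantifiers written out;
see Remark~\ref{rem:reading}.

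\begin{theorem}\textbf{(Droop Control \& Economic Dispatch).}
\label{thm:main}
For the acyclic microgrid of Section~\ref{sec:model}, each of these two
statements implies the other:
\begin{enumerate}
\item[(i)] \textbf{\em Strict feasibility and optimality:} for some
$\alpha_i>0$ and $\gamma_{ij}\in{[0,\pi/2[}$, the dispatch \eqref{eq:ed} has a
strictly feasible global minimizer $(\theta^*,u^*)$.
\item[(ii)] \textbf{\em Constrained synchronization:} for some $D_i>0$ and
$\gamma\in{[0,\pi/2[}$, the system \eqref{eq:droop} has exactly one
equilibrium manifold $[\bar\theta]$ in $\Delta_G(\gamma)$, this manifold is
locally exponentially stable, and $0<\Pei(\bar\theta)<\overline P_i$ for all
$i\in\mc V_I$.
\end{enumerate}
More precisely, let $\beta>0$ be arbitrary. If either statement holds with
given parameters, then the other holds with parameters satisfying
\begin{equation}\label{eq:match}
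D_i=\beta/\alpha_i\,,\ i\in\mc V_I\,,\qquad
\gamma=\max\nolimits_{\{i,j\}\in\mc E}\gamma_{ij}\,,
\end{equation}
and every global minimizer then obeys
\begin{equation}\label{eq:same}
[\theta^*]=[\bar\theta]\,,\qquad u^*=-\wsync D\one\,.
\end{equation}
Conversely, if $\one^TP^*\ne0$, then any parameters in (i) and (ii) for which
$[\theta^*]=[\bar\theta]$ satisfy $D_i=\beta/\alpha_i$ for some $\beta>0$.
\end{theorem}

The proof requires one change of coordinates and one lemma.

\subsection{Injection Coordinates and Normal Form}

Fix coefficients with $\alpha_iD_i=\beta$ for all $i\in\mc V_I$, and let
$\Lambda=\diag(\{\alpha_i\}_{i\in\mc V})$. The redistributions of power among
the inverters form the subspace
\begin{equation*}
H=\{x\in\one^\perp:\ x_i=0\text{ for all }i\in\mc V_L\},
\end{equation*}
on which $\Lambda$ is positive definite. Choose
$N\in\real^{n\times(n_I-1)}$ whose columns are a basis of $H$ with
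$N^T\Lambda N=I$. By (T1), there are a vector $\xi$ and a matrix $F$ with
\begin{equation*}
\widetilde P=B\xi\,,\qquad N=BF\,.
\end{equation*}
Since $N$ is injective, so is $F$.

The load equations \eqref{eq:load} say that $\Pe(\theta)-\widetilde P\in H$,
that is,
\begin{equation}\label{eq:z}
\Pe(\theta)=\widetilde P+Nz
\end{equation}
for a unique $z\in\real^{n_I-1}$. By \eqref{eq:flow} and (T1), equation
\eqref{eq:z} is equivalent to $\mc A\sin(B^T\theta)=\xi+Fz$, and on
$\Delta_G(\pi/2)$ to
\begin{equation}\label{eq:eta}
B^T\theta=\eta(z)\triangleq\arcsin\bigl(\mc A^{-1}(\xi+Fz)\bigr).
\end{equation}
By (T2), the admissible classes $[\theta]$ therefore correspond one-to-one to
the points of the open set
\begin{equation*}
Z=\{z\in\real^{n_I-1}:\ \|\mc A^{-1}(\xi+Fz)\|_\infty<1\}.
\end{equation*}
(If $n_I=1$, then $z$ ranges over $\real^0=\{0\}$, and the estimates on $z$
below hold trivially.)

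\begin{lemma}\textbf{(Simultaneous Normal Form).}
\label{lem:normal}
Let $\alpha_iD_i=\beta$ for all $i\in\mc V_I$.
\begin{enumerate}
\item[(a)] \textbf{\em Cost:} if $\theta$ is admissible and
$u=\Pe(\theta)-P^*$, then
\begin{equation}\label{eq:cost}
f(u)=f(\bar u)+\tfrac12\|z\|^2.
\end{equation}
\item[(b)] \textbf{\em Dynamics:} a continuously differentiable curve of
admissible angles solves \eqref{eq:droop} if and only if
\begin{equation}\label{eq:ode}
M(z)\dot z=-z\qquad\text{and}\qquad\one^TD\dot\theta=0\,,
\end{equation}
where the symmetric matrix
\begin{equation*}
M(z)=\beta F^T\diag\bigl(\{a_e\cos\eta_e(z)\}_{e\in\mc E}\bigr)^{-1}F
\end{equation*}
is smooth and positive definite on $Z$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
\textbf{(a):} By \eqref{eq:z}, $u=\bar u+Nz$. Expand
$f(u)=\frac12u^T\Lambda u$. The cross term is
$\bar u^T\Lambda Nz=-\beta\wsync\one^TNz=0$, and $N^T\Lambda N=I$.

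\textbf{(b):} Put $r=\beta\dot\theta+\Lambda Nz$. By \eqref{eq:z}, the
inverter equations \eqref{eq:inv} say that $r_i=0$ for all $i\in\mc V_I$.
These $r_i$ are all equal if and only if $r$ is orthogonal to $H$, that is,
$N^Tr=0$. Hence they all vanish if and only if $N^Tr=0$ and $\one^TDr=0$.
Using $N=BF$, \eqref{eq:eta}, and $D\Lambda N=\beta N$, we find
\begin{align*}
N^Tr&=\beta F^T\tfrac{d}{dt}\eta(z)+z=M(z)\dot z+z\,,\\
\one^TDr&=\beta\one^TD\dot\theta+\beta\one^TNz=\beta\one^TD\dot\theta\,.
\end{align*}
Finally, $M$ is smooth and positive definite because $\cos\eta_e>0$ on $Z$
and $F$ is injective.
\end{IEEEproof}

The second equation in \eqref{eq:ode} only fixes the common rotation. Indeed,
$z(t)$ determines $\theta(t)$ up to a term $s(t)\one$, and
$\one^TD\dot\theta=0$ determines $\dot s$. Thus, given an admissible
$\theta(0)$, the solution of $M(z)\dot z=-z$ in $Z$ corresponds to exactly one
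solution of \eqref{eq:droop}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Whichever of $\alpha$ and $D$ is given, define the other by
$\alpha_iD_i=\beta$. We show that both statements describe the point $z=0$.

\emph{Minimizers:} Every feasible pair of \eqref{eq:ed} has admissible
$\theta$ and $u=\Pe(\theta)-P^*$, so its cost is \eqref{eq:cost}. By
\eqref{eq:z} and \eqref{eq:eta}, the strictly feasible pairs correspond to an
open set $S\subset Z$. A global minimizer lying in $S$ is thus an
unconstrained local minimizer of $\|z\|^2$, so it is $z=0$. Conversely, if
$0\in S$, then $z=0$ is the only global minimizer by \eqref{eq:cost}. Hence
(i) holds for $(\alpha_i,\gamma_{ij})$ if and only if $0\in S$.

\emph{Equilibria:} An equilibrium of \eqref{eq:droop} in $\Delta_G(\pi/2)$ is
an admissible point with $\Pe(\theta)=\widetilde P$, that is, with $z=0$. So
there is exactly one such manifold if $0\in Z$, and none otherwise. If
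$0\in Z$, take a closed ball $K\subset Z$ of positive radius around $0$. By
compactness, there is $\lambda>0$ with $M^{-1}\succeq\lambda I$ on $K$, and
\eqref{eq:ode} gives
\begin{equation}\label{eq:decay}
\tfrac{d}{dt}\|z\|^2=-2z^TM(z)^{-1}z\le-2\lambda\|z\|^2\quad\text{on }K.
\end{equation}
Solutions starting in $K$ therefore remain in $K$, exist for all $t\ge0$, and
satisfy $\|z(t)\|\le e^{-\lambda t}\|z(0)\|$. This yields \eqref{eq:les},
since $\eta$ is Lipschitz on $K$ and $z$ is a Lipschitz function of
$B^T\theta$ by \eqref{eq:flow} and \eqref{eq:z}. Uniqueness and stability are
thus automatic. Hence (ii) holds for $(D_i,\gamma)$ if and only if
$0\in S_\gamma$, where $S_\gamma$ is the set $S$ for the uniform limits
$\gamma_{ij}=\gamma$.

\textbf{(i)}$\iff$\textbf{(ii):} Given (i), take $\gamma=\max\gamma_{ij}$, so
that $0\in S\subset S_\gamma$. Given (ii), take $\gamma_{ij}=\gamma$, so that
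$0\in S_\gamma=S$. In both cases \eqref{eq:match} holds, and minimizer and
equilibrium are both $z=0$, which is \eqref{eq:same}.

For the last claim, \eqref{eq:same} applied with the coefficients
$1/\alpha_i$ shows that $\alpha_iu_i^*$ does not depend on $i\in\mc V_I$. If
$[\theta^*]=[\bar\theta]$ for some other coefficients $D_i$, then
$u^*=\Pe(\bar\theta)-P^*=-\wsync D\one$. As $\wsync\neq0$, the positive
number $\alpha_iD_i$ does not depend on $i$ either.
\end{IEEEproof}

\begin{remark}\textbf{(Reading of the Statement).}
\label{rem:reading}
Strict feasibility in (i) refers to the minimizer, as it does in the proof
given in \cite{DSB}. It cannot be weakened to the existence of some strictly
feasible point. To see this, join inverters $1$ and $2$ to a load $3$, and
let $a_e=2$, $\gamma_{ij}=\pi/3$, $\overline P_1=\overline P_2=1$, and
$P^*=(1,0,-3/2)$. The inverter injections $(3/4,3/4)$ are strictly feasible,
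and a minimizer exists by compactness. However, $\widetilde P_1>1$ for all
$D_1,D_2>0$, so (ii) fails.

The relations \eqref{eq:match} describe how parameters for one statement are
obtained from those for the other. They need not hold for independently
chosen parameters: inactive angle limits can be enlarged, and if
$\one^TP^*=0$, then $u^*=\bar u=0$ for all coefficients. \oprocend
\end{remark}

\subsection{Transient Cost and Convergence Rate}

The proof above is complete. We add that it also recovers the rate bound
obtained by spectral methods in \cite[Theorem~2]{SDB}, here for the nonlinear
system on an explicit region. Let $F_e$ be the row of $F$ for edge $e$, and
let $\lambda_2(L)$ be the smallest positive eigenvalue of $L=B\mc AB^T$.

\begin{corollary}\textbf{(Decay of the Excess Cost).}
In the setting of Lemma~\ref{lem:normal}, suppose that
$\gamma\in{]0,\pi/2[}$ and $\rho>0$ satisfy
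$|\xi_e|+\rho\|F_e\|\le a_e\sin\gamma$ for all $e\in\mc E$. Consider a
solution of \eqref{eq:droop} with admissible $\theta(0)$, and let
$W(t)=f(\Pe(\theta(t))-P^*)-f(\bar u)$. If $W(0)\le\rho^2/2$, then for all
$t\ge0$ we have $\|B^T\theta(t)\|_\infty\le\gamma$ and
\begin{equation*}
W(t)\le e^{-2\lambda t}\,W(0)\,,\qquad
\lambda=\frac{\lambda_2(L)\cos\gamma}{\max_{i\in\mc V_I}D_i}\,.
\end{equation*}
\end{corollary}

\begin{IEEEproof}
The ball $K=\{\|z\|\le\rho\}$ lies in $Z$, and $\|\eta\|_\infty\le\gamma$ on
$K$. Let $w\in\real^{n_I-1}$ and $x=Nw$. By (T1),
$Fw=\mc AB^TL^\dagger x$, where $L^\dagger$ is the pseudoinverse, since $B$
maps both sides to $x$. For $z\in K$, it follows that
\begin{equation*}
w^TM(z)w\le\frac{\beta\,x^TL^\dagger x}{\cos\gamma}
\le\frac{\sum_{i\in\mc V_I}D_i\alpha_ix_i^2}{\lambda_2(L)\cos\gamma}
\le\frac{\|w\|^2}{\lambda}\,.
\end{equation*}
Hence \eqref{eq:decay} holds with this $\lambda$, and $W=\frac12\|z\|^2$ by
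\eqref{eq:cost}.
\end{IEEEproof}

\section{Conclusions}
\label{sec:conclusions}

We proved the equivalence of droop control and economic dispatch from
\cite{DSB} by using the inverter injections as coordinates. In these
coordinates the dispatch minimizes $\|z\|^2$ and the droop dynamics decrease
$\|z\|^2$ exponentially, so both single out the point $z=0$.

The scope is that of the original theorem: acyclic lossless networks,
constant voltage magnitudes, quadratic costs, and operating limits that are
inactive at the optimum. Acyclicity enters only through (T1) and (T2), which
make the coordinates explicit and global on the admissible set. Meshed
networks, active limits, and secondary controllers are not treated here.

\begin{thebibliography}{99}

\bibitem{DSB}
F.~D\"orfler, J.~W. Simpson-Porco, and F.~Bullo, ``Breaking the hierarchy:
Distributed control \& economic optimality in microgrids,''
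arXiv:1401.1767, 2014.

\bibitem{SDB}
J.~W. Simpson-Porco, F.~D\"orfler, and F.~Bullo, ``Synchronization and power
sharing for droop-controlled inverters in islanded microgrids,''
\emph{Automatica}, vol.~49, 2013; arXiv:1206.5033.

\bibitem{Kron}
F.~D\"orfler and F.~Bullo, ``Kron reduction of graphs with applications to
electrical networks,'' \emph{IEEE Trans. Circuits Syst.~I}, vol.~60, 2013.

\bibitem{ZMD}
C.~Zhao, E.~Mallada, and F.~D\"orfler, ``Distributed frequency control for
stability and economic dispatch in power networks,'' in \emph{Proc. American
Control Conference}, 2015.

\bibitem{DG}
F.~D\"orfler and S.~Grammatico, ``Gather-and-broadcast frequency control in
power systems,'' arXiv:1605.09560, 2016.

\bibitem{MDSS}
N.~Monshizadeh, C.~De~Persis, A.~J. van~der Schaft, and J.~M.~A. Scherpen,
``A novel reduced model for electrical networks with constant power loads,''
arXiv:1512.08250, 2015.

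\bibitem{WDM}
E.~Weitenberg, C.~De~Persis, and N.~Monshizadeh, ``Exponential convergence
under distributed averaging integral frequency control,''
arXiv:1608.03798, 2016.

\bibitem{ZTLL}
C.~Zhao, U.~Topcu, N.~Li, and S.~Low, ``Design and stability of load-side
primary frequency control in power systems,'' \emph{IEEE Trans. Autom.
Control}, vol.~59, 2014; arXiv:1305.0585.

\bibitem{SDS}
T.~Stegink, C.~De~Persis, and A.~van~der Schaft, ``A unifying energy-based
approach to stability of power grids with market dynamics,''
arXiv:1604.05200, 2016.

\bibitem{IG1}
A.~Iraniparast and D.~Gro\ss, ``Networked dynamics with application to
frequency stability of grid-forming power-limiting droop control,''
arXiv:2411.05763, 2024.

\bibitem{IG2}
A.~Iraniparast and D.~Gro\ss, ``Stability and convergence of multi-converter
systems using projection-free power-limiting droop control,''
arXiv:2602.16036, 2026.

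\bibitem{DCB}
F.~D\"orfler, M.~Chertkov, and F.~Bullo, ``Synchronization in complex
oscillator networks and smart grids,'' \emph{Proc. Natl. Acad. Sci.},
vol.~110, 2013; arXiv:1208.0045.

\bibitem{WW}
A.~J. Wood and B.~F. Wollenberg, \emph{Power Generation, Operation, and
Control}, 2nd~ed. Wiley, 1996.

\bibitem{CC}
A.~Cherukuri and J.~Cort\'es, ``Distributed generator coordination for
initialization and anytime optimization in economic dispatch,'' \emph{IEEE
Trans. Control Netw. Syst.}, vol.~2, 2015.

\bibitem{CS}
N.~Chopra and M.~W. Spong, ``On exponential synchronization of Kuramoto
oscillators,'' \emph{IEEE Trans. Autom. Control}, vol.~54, 2009.

\bibitem{ABB}
F.~Alvarez, J.~Bolte, and O.~Brahic, ``Hessian Riemannian gradient flows in
convex programming,'' \emph{SIAM J. Control Optim.}, vol.~43, 2004.

\end{thebibliography}

\end{document}
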